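\documentclass[aps,pra,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\cE}{\mathcal{E}}
\begin{document}

\title{Quantum and private communication over the Unruh channel\\ beyond the single-mode approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wilde, Hayden, and Guha gave trade-off codes for the Unruh channel under a mean photon-number constraint. They worked in the single-mode approximation, which leaves one of the two Unruh modes of a given Rindler frequency in the vacuum. We let the sender prepare any state of both modes under the same total budget $N$. The resulting channel is neither degradable nor antidegradable. For every gain $\kappa>1$ and every $N$ up to an explicit threshold, we determine its quantum, private, two-way quantum, and secret-key capacities. All four coincide and strictly exceed the single-mode value. The threshold is at least one photon and grows as $2\cdot3^{1/4}\sqrt\kappa$. Above it the private capacity strictly exceeds our formula, and we determine the four capacities only asymptotically, as $N\to\infty$. For fixed $N$ and $\kappa\to\infty$, we also determine the classical-quantum and public-private trade-off regions, which both converge to $C\le\ln[(N+1)(N+1-2\kappa Q)]$. In this limit the single-mode classical rate can be improved by a factor of exactly two, and the quantum rate by a factor of exactly $1+N/2$.
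\end{abstract}
\maketitle

\section{Introduction}

The capacity of a communication link depends on the physics of its carrier. When the carrier is a quantum field, it depends even on how the receiver moves. Unruh showed that a uniformly accelerating observer finds the Minkowski vacuum to be thermal \cite{Unruh}, so that a message from an inertial sender arrives with noise. Br\'adler and coauthors modeled this noise as a quantum channel and found its capacities and trade-off curves for single-excitation encodings \cite{BHP,BHTW}. Hayden and Wang later used that model to examine the operational meaning of the Bekenstein bound \cite{HW}.

Wilde, Hayden, and Guha (WHG) replaced the single-excitation restriction by a budget of $N$ photons per channel use on average \cite{WHG}. They adopted the single-mode approximation, in which the sender excites only the right Unruh mode. The channel is then a quantum-limited amplifier whose gain $\kappa$ increases with the acceleration. Their codes attain the quantum rate
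\begin{equation}
g\big(\kappa(N+1)-1\big)-g\big((\kappa-1)(N+1)\big),\label{eq:sma}
\end{equation}
where $g(x)\equiv(x+1)\ln(x+1)-x\ln x$ and all rates are in nats. No improvement is possible within the approximation. Qi and Wilde proved that the WHG trade-off regions are optimal for this amplifier \cite{QW}, and Pirandola recently proved that two-way classical communication does not increase (\ref{eq:sma}) \cite{Pir}.

WHG ended by asking what happens beyond the single-mode approximation, which Bruschi \textit{et al}.\ had shown to be inadequate for general states \cite{Bruschi}. Each Rindler frequency has a left Unruh mode as well as a right one, and both reach the receiver. Mart\'in-Mart\'inez, Hosler, and Montero optimized the Holevo and coherent informations over single- and dual-rail encodings in a superposition of the two modes \cite{MHM}. We know of no converse that is tight for arbitrary encodings. The usual proofs rely on degradability, which is lost once the sender controls both modes. The two-way capacities of general Gaussian channels have recently been reduced to distillation rates of Gaussian states \cite{PBBS}, but those rates are not known in general.

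In this paper, we allow arbitrary states of both Unruh modes and charge the sender for the photons in both. Our first main result is that the quantum, private, two-way quantum, and secret-key capacities all equal
\begin{equation}
L(N)\equiv\max\big\{g(S\cosh^2s-1)-g(S\sinh^2s)\ :\ S\ge1,\ s\ge0,\ S\cosh2(r-s)\le N+1\big\},\label{eq:L}
\end{equation}
provided that $N\le N_*(\kappa)$. Here $\kappa=\cosh^2r$, and the threshold $N_*$ is defined in Lemma~\ref{lem:threshold}. It is never below one, so the budget $N=1/2$ studied by WHG is covered at every acceleration. The choice $s=r$ gives (\ref{eq:sma}) and is never optimal. The restriction on $N$ is necessary, because the private capacity is strictly larger than $L(N)$ for every $N>N_*$.

Our second main result concerns the trade-off between a classical rate $C$ and a quantum rate $Q$ when $N$ is fixed and $\kappa\to\infty$. The quantum rate is then of order $1/\kappa$, so we put $q=\kappa Q$. The WHG region converges to $C\le\ln[(N+1)(1-q)]$. We prove that the capacity region converges to
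\begin{equation}
C\le\ln\big[(N+1)(N+1-2q)\big],\qquad C,q\ge0,\label{eq:region}
\end{equation}
and that the same holds for the trade-off between public and private communication.

Both converses rest on one observation. If a measurement of the environment lets one guess the receiver's state with probability at least $e^{-f}$ throughout a subspace of inputs, then on that subspace the channel is dominated by an entanglement-breaking map of norm at most $e^{f}$. Domination by such maps is a converse technique of Christandl and M\"uller-Hermes \cite{CMH}. We also borrow the devices of running many copies of a protocol, resolving total photon numbers, and applying products of privacy tests from recent work on energy-constrained two-way capacities \cite{Pir,FMGL,MW}. The new ingredient is a guessing strategy that gives a tight bound even though the sender, and not the vacuum, determines the state of the second input port.

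Section~\ref{sec:review} defines the channel and recalls the known results that we use. Section~\ref{sec:ach} gives an achievable region and a rule of thumb for high acceleration. Section~\ref{sec:conv} proves the first main result and treats several frequencies and large photon numbers. Section~\ref{sec:trade} proves the converse for (\ref{eq:region}). The conclusion lists what remains open.

\section{Review of the Channel and Its Capacities}\label{sec:review}

\subsection{The Unruh Channel with Two Inputs}

Fix a Rindler frequency of a free scalar field. The Unruh modes $\hat a_R,\hat a_L$ annihilate the Minkowski vacuum and are related to the Rindler modes by \cite{Unruh,Bruschi}
\[
\hat b=\cosh r\ \hat a_R+\sinh r\ \hat a_L^\dag,\qquad
\hat e=\cosh r\ \hat a_L+\sinh r\ \hat a_R^\dag,
\]
where $r>0$. The sender Alice prepares any state of the two Unruh modes, at a cost $\hat N\equiv\hat a_R^\dag\hat a_R+\hat a_L^\dag\hat a_L$. Bob receives $\hat b$, and the mode $\hat e$ behind his horizon goes to Eve. The input space is therefore $B\otimes E$, and the channel is $\Tr_E$. Neither output determines the other, so the channel is neither degradable nor antidegradable. The noise enters through the cost, whose ground state is entangled across $B$ and $E$. As in Ref.~\cite{WHG}, the model ignores the difficulty of exciting delocalized modes.

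For real $s$, define the pair of modes $\hat a_s\equiv\cosh s\ \hat b-\sinh s\ \hat e^\dag$ and $\hat a_s'\equiv\cosh s\ \hat e-\sinh s\ \hat b^\dag$. For $s=r$ these are $\hat a_R$ and $\hat a_L$. They satisfy
\begin{align}
\hat a_s^\dag\hat a_s+\hat a_s'^\dag\hat a_s'+1&=\cosh2s\,(\hat b^\dag\hat b+\hat e^\dag\hat e+1)-\sinh2s\,(\hat b\hat e+\hat b^\dag\hat e^\dag),\label{eq:sum}\\
\hat a_s^\dag\hat a_s-\hat a_s'^\dag\hat a_s'&=\hat b^\dag\hat b-\hat e^\dag\hat e.\label{eq:diff}
\end{align}
For a state with finite mean photon number, let
\[
n_B\equiv\langle\hat b^\dag\hat b\rangle,\quad n_E\equiv\langle\hat e^\dag\hat e\rangle,\quad c\equiv|\langle\hat b\hat e\rangle|,\quad T\equiv n_B+n_E+1,\quad\Delta\equiv n_B-n_E.
\]
After a phase rotation that makes $\langle\hat b\hat e\rangle$ nonnegative, (\ref{eq:sum}) and (\ref{eq:diff}) give $T\cosh2s-2c\sinh2s\ge1+|\Delta|$ for all $s$. We can therefore write $T=S\cosh2s$ and $2c=S\sinh2s$ with $s\ge0$, and then
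\begin{equation}
S=\sqrt{T^2-4c^2}\ge1+|\Delta|.\label{eq:phys}
\end{equation}
Furthermore, $\langle\hat N\rangle\le N$ implies that
\begin{equation}
T\cosh2r-2c\sinh2r=S\cosh2(r-s)\le N+1.\label{eq:budget}
\end{equation}
In the coordinates $(T,c,\Delta)$, condition (\ref{eq:phys}) defines a convex set and (\ref{eq:budget}) is linear.

\subsection{Communication Tasks}

Every protocol must satisfy $\langle\hat N\rangle\le N$, averaged over channel uses, messages, and measurement outcomes, where $N>0$. Errors must vanish as the number of uses grows. We write $\mathcal Q$ and $\mathcal P$ for the unassisted quantum and private capacities. We write $\mathcal Q_2$ and $\mathcal K_2$ for the quantum and secret-key capacities with adaptive local operations and two-way public communication (LOCC). Then $\mathcal Q\le\mathcal P\le\mathcal K_2$ and $\mathcal Q\le\mathcal Q_2\le\mathcal K_2$.

The trade-off regions are unassisted. One consists of the achievable pairs of classical and quantum rates. The other consists of the achievable pairs of public and private rates, where the private message must be secret from an Eve who also holds the public message.

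We use the following coding theorems \cite{DS,WH,Dev}, which extend to bosonic systems by a photon-number cutoff \cite{WHG,WQ}. Let $\{p(x),\rho_x\}$ be an input ensemble that meets the budget. Then the pair
\begin{equation}
\big(I(X;B),\ H(B|X)-H(E|X)\big)\label{eq:coding}
\end{equation}
lies in both trade-off regions whenever its second entry is nonnegative. Also, $\mathcal P\ge I(X;B)-I(X;E)$.

We use the following facts about private states \cite{HHHO,WTB}; see Sections~1 and~2.3 of Ref.~\cite{FMGL} for the bosonic setting. Suppose that a protocol produces a $d$-valued secret key with vanishing error. When its local operations are performed coherently, it uses the same channel inputs and produces a state whose fidelity with a private state of dimension $d$ tends to one. A maximally entangled state is a special case of a private state. Each private state $\gamma$ has a projective \emph{privacy test}. Any state passes it with probability at least its fidelity with $\gamma$, and a separable state passes it with probability at most $1/d$. A tensor product of $k$ such tests is a privacy test of dimension $d^k$.

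\section{Achievable Rates}\label{sec:ach}

\subsection{Achievable Rate Region}

Let $G(S,s)\equiv g(S\cosh^2s-1)-g(S\sinh^2s)$ be the function maximized in (\ref{eq:L}).

\begin{theorem}\label{thm:ach}
Suppose that $S\ge1$ and $s,v\ge0$ satisfy $S\cosh2(r-s)+v/\cosh2r\le N+1$, and let $n_B=S\cosh^2s-1$. Then the pair
\[
\big(g(n_B+v)-g(n_B),\ G(S,s)\big)
\]
lies in both trade-off regions. In particular, $\mathcal Q\ge L(N)$.
\end{theorem}

\begin{proof}
Put $\hat a_s$ in a thermal state with mean photon number $S-1$, and put $\hat a_s'$ in the vacuum. The marginals on $B$ and $E$ are thermal, with means $n_B$ and $n_E=S\sinh^2s$, and $2\langle\hat b\hat e\rangle=S\sinh2s$. By (\ref{eq:sum}), $\langle\hat N\rangle+1=S\cosh2(r-s)$.

Now displace $\hat b$ by $\alpha$ and $\hat e$ by $\bar\alpha\tanh2r$, where $\alpha$ is an isotropic Gaussian variable of variance $v$. By (\ref{eq:sum}), this adds $v/\cosh2r$ to the cost. Displacements do not change entropies, so $H(B|X)=g(n_B)$ and $H(E|X)=g(n_E)$. Bob's average state is thermal with mean $n_B+v$. The claim follows from (\ref{eq:coding}).
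\end{proof}

Alice thus spends some photons on squeezing the two Unruh modes, which lowers the gain from $\cosh^2r$ to $\cosh^2s$. She then shares the rest between quantum and classical data as WHG do, except that her displacements use both modes.

\subsection{The Special Case of Quantum Communication}

\begin{proposition}
For all $N>0$ and $\kappa>1$, the rate $L(N)$ is strictly larger than (\ref{eq:sma}).
\end{proposition}

\begin{proof}
The rate in (\ref{eq:sma}) is $G(N+1,r)$. Along the curve $S=(N+1)/\cosh2(r-s)$ we have $dS/ds=0$ at $s=r$. The derivative of $G$ along the curve at that point is $S\sinh2r\,[g'(n_B)-g'(n_E)]$, which is negative because $n_B-n_E=N>0$.
\end{proof}

It will help to rewrite $G$. Let $h$ be the binary entropy, and let
\[
W(x)\equiv h\Big(\tfrac12\big(1-\sqrt{1-x^2}\big)\Big),\qquad0\le x\le1,
\]
be the function in Wootters' formula for the entanglement of formation \cite{Woo}. With $x=\sech w$ one finds $W'(x)=w/\sinh w$. Hence $W$ is strictly convex, $W'(0)=0$, $W'(1)=1$, and $W(1)=\ln2$. Expanding the logarithms shows that $g(n_B)-g(n_E)=T[h(n_B/T)-h(n_E/T)]$, and so
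\begin{equation}
G(S,s)=T\Big[h\Big(\frac12+\frac{S-2}{2T}\Big)-W(\tanh2s)\Big],\qquad T=S\cosh2s.\label{eq:GW}
\end{equation}

\begin{lemma}\label{lem:threshold}
The function $\mu(s)\equiv G(2,s)/[2\cosh2(r-s)]$ increases strictly on an interval $[0,s_*]$ and decreases strictly on $[s_*,\infty)$. The number $u=\sech2s_*$ is the solution in $(0,1)$ of
\begin{equation}
\tanh2r=\frac{\sqrt{1-u^2}\,\artanh u}{\artanh u+\frac u2\ln(1-u^2)}.\label{eq:ustar}
\end{equation}
The threshold $N_*(\kappa)\equiv2\cosh2(r-s_*)-1$ is at least one, and $N_*\sim2\cdot3^{1/4}\sqrt\kappa$ as $\kappa\to\infty$.
\end{lemma}

\begin{proof}
Put $x=\tanh2s$. By (\ref{eq:GW}), $\mu=[\ln2-W(x)]/(\cosh2r-x\sinh2r)$. Its derivative has the sign of
\[
[\ln2-W(x)]\sinh2r-W'(x)(\cosh2r-x\sinh2r).
\]
This expression is positive at $x=0$ and negative at $x=1$. It decreases strictly, because its derivative is $-W''(x)(\cosh2r-x\sinh2r)$. Its unique zero satisfies $\tanh2r=W'/(xW'+\ln2-W)$, which is (\ref{eq:ustar}) with $u=\sqrt{1-x^2}$.

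Strict convexity gives $\ln2-W(x)>(1-x)W'(x)$ for $x<1$. The right-hand side of (\ref{eq:ustar}) is therefore bounded away from one unless $u\to0$, so $u\to0$ as $\kappa\to\infty$. Its expansion is $1-u^4/24+O(u^6)$, whereas $1-\tanh2r\sim1/(8\kappa^2)$. Thus $u\sim3^{1/4}/\sqrt\kappa$, and $N_*\sim e^{2r-2s_*}\sim2\kappa u$.
\end{proof}

\subsection{A Rule of Thumb for High Acceleration}

At high acceleration, Alice should lower the gain by a factor of $N+1$, whatever mixture of classical and quantum data she sends. Put $M\equiv N+1$ and $q_{\max}\equiv(M^2-1)/(2M)$.

\begin{proposition}\label{prop:thumb}
Fix $N$ and $q\in[0,q_{\max}]$. Choose $e^{2(r-s)}=M$ and $S=M/(M-q)$ in Theorem~\ref{thm:ach}, and spend the rest of the budget on $v$. As $\kappa\to\infty$, the resulting rates satisfy $C\to\ln[M(M-2q)]$ and $\kappa Q\to q$.
\end{proposition}

\begin{proof}
For large $\kappa$ we have $s\ge0$. The budget leaves
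\[
v=\cosh2r\ \frac{M(M-2q)-1}{2(M-q)}\ge0.
\]
Since $\cosh2r\sim2\kappa$ and $n_B\sim\kappa/(M-q)$, we get $1+v/n_B\to M(M-2q)$. Also, $n_B-n_E=q/(M-q)$. Both limits now follow from $g'(x)\sim1/x$.
\end{proof}

For comparison, the WHG code with photon-number sharing parameter $\lambda$ has $C=g(\kappa M-1)-g(\kappa(\lambda N+1)-1)$ and $Q=G(\lambda N+1,r)$. These give $q=\lambda N/(\lambda N+1)$ and $C=\ln[M(1-q)]$ in the limit.

\section{Converse for Quantum and Private Communication}\label{sec:conv}

\subsection{An Entanglement Measure}

For a state $\omega$ shared by Alice and Bob, let $\cE(\omega)$ be the infimum of all $x$ with the following property. There are operators $0\le\omega_m\le\sigma_m$ such that $\|\omega_m-\omega^{\otimes m}\|_1\to0$, each $\sigma_m$ is separable, and $\Tr\sigma_m\le e^{mx}$ for large $m$. This is a regularized smooth max-relative entropy of entanglement \cite{Datta}. It vanishes on separable states and does not increase under LOCC.

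The next lemma adapts known arguments to this measure. Part (a) follows Refs.~\cite{Pir,FMGL}, and part (b) follows Ref.~\cite{PVP}.

\begin{lemma}\label{lem:E}
(a) If $\omega$ has fidelity at least $1-\epsilon$ with a private state of dimension $d$, then $(1-\epsilon)\ln d\le\cE(\omega)+\ln2$.

(b) If $\omega_{A'B}$ is purified by $E$, and $H(B)$ and $H(E)$ are finite, then $H(B)-H(E)\le\cE(\omega)$.
\end{lemma}

\begin{proof}
Take $\omega_m\le\sigma_m$ as in the definition, and a small $\delta>0$.

(a) Apply the privacy test to each of the $m$ copies. Let $\Omega$ project onto the event that at least $(1-\epsilon-\delta)m$ of them pass. Then $\Tr\Omega\omega_m\to1$. A union bound over sets of copies gives $\Tr\Omega\sigma_m\le2^md^{-(1-\epsilon-\delta)m}\Tr\sigma_m$, and the claim follows.

(b) Separability implies that $\sigma_m\le I\otimes\Tr_{A'}\sigma_m$. Let $\Pi$ project onto the eigenvalues of $\Tr_{A'}\sigma_m$ that are at most $e^{-m(H(B)-\delta)}\Tr\sigma_m$. Its complement has rank at most $e^{m(H(B)-\delta)}$, so $\Tr\Pi\omega_B^{\otimes m}\to1$. Let $\Pi'$ be a typical projector for $\omega^{\otimes m}$, of rank at most $e^{m(H(E)+\delta)}$. Then
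\[
1-o(1)=\Tr\Pi\Pi'\Pi\omega_m\le\Tr\Pi\Pi'\Pi\sigma_m\le e^{-m(H(B)-H(E)-2\delta)}\Tr\sigma_m,
\]
which proves the claim.
\end{proof}

\subsection{Guessing Tests}

A \emph{guessing test} on $B\otimes E$ is an operator of the form
\[
\Gamma=\int\proj{u_y}\otimes\proj{v_y}\,dy,\qquad\|u_y\|=1,\qquad\Tr_B\Gamma=\int\proj{v_y}\,dy\le I,
\]
where $dy$ is a $\sigma$-finite measure. Eve measures her system and obtains $y$, and the test checks whether Bob's system is in the state $u_y$. In particular, $0\le\Gamma\le I$.

\begin{lemma}\label{lem:dom}
Let $\Gamma$ be a guessing test, let $\Pi_B$ and $\Pi_E$ be projectors, and suppose that $\Pi_E\Tr_B(\Pi_B\Gamma)\Pi_E\le\gamma I$. There is a measure-and-prepare map $\mathcal M$ from $BE$ to $B$, with $\Tr\mathcal M(X)=\Tr\Gamma X$, such that
\[
X\mapsto\gamma\mathcal M(X)-\Tr_E\big[(\Pi_B\otimes\Pi_E)\,\Gamma X\Gamma\,(\Pi_B\otimes\Pi_E)\big]
\]
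is completely positive.
\end{lemma}

\begin{proof}
Write $\Pi_Bu_y\otimes\Pi_Ev_y=u_y'\otimes v_y'$, where $u_y'$ is a unit vector and $v_y'=\|\Pi_Bu_y\|\,\Pi_Ev_y$. Define $U:B\otimes E\to B\otimes L^2(dy)$ and $V:E\to L^2(dy)$ by
\[
(U\xi)(y)=\langle u_y\otimes v_y|\xi\rangle\,u_y',\qquad(V\chi)(y)=\langle v_y'|\chi\rangle.
\]
Then $U^\dag U=\Gamma$ and $V^\dag V=\Pi_E\Tr_B(\Pi_B\Gamma)\Pi_E$. Moreover, $(I\otimes V^\dag)U=(\Pi_B\otimes\Pi_E)\Gamma$. Set
\[
\mathcal M(X)\equiv\Tr_{L^2}UXU^\dag=\int\langle u_y\otimes v_y|X|u_y\otimes v_y\rangle\,\proj{u_y'}\,dy.
\]
The map in the statement equals $X\mapsto\Tr_{L^2}[(I\otimes(\gamma I-VV^\dag))UXU^\dag]$. It is completely positive because $VV^\dag\le\gamma I$.
\end{proof}

We write $\{\Gamma\ge a\}$ for a spectral projector. Call a number $f$ \emph{admissible} for an input state $\rho$ if there are guessing tests $\Gamma_m$ on $B^mE^m$ such that
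\[
\Tr\rho^{\otimes m}\{\Gamma_m\ge e^{-m(f+\delta)}\}\to1\qquad\text{for every }\delta>0.
\]

\begin{proposition}\label{prop:adaptive}
Consider an LOCC-assisted protocol with $n$ channel uses. Let $\rho_i$ be the $i$th input, averaged over all earlier outcomes, and let $f_i$ be admissible for $\rho_i$. Then the final state has $\cE\le\sum_if_i$.
\end{proposition}

\begin{proof}
It suffices to show that the $i$th use increases $\cE$ by at most $f_i$. Let $\omega$ be the state of all of Alice's and Bob's registers just before it. Take $x>\cE(\omega)$ and corresponding operators $\omega_m\le\sigma_m$. Put $\Pi=\{\Gamma_m\ge e^{-m(f_i+\delta)}\}$ and $J=\Gamma_m^{-1}\Pi$. Lemma~\ref{lem:dom}, with trivial projectors and $\gamma=1$, gives
\[
\Tr_E\Pi\omega_m\Pi\le\Tr_E\Gamma_mJ\sigma_mJ\Gamma_m\le\mathcal M(J\sigma_mJ).
\]
By the gentle measurement lemma, the left-hand side approaches $(\Tr_E\omega)^{\otimes m}$ in trace norm. The right-hand side is separable, since it arises from $\sigma_m$ when Alice filters and measures her input and Bob prepares a state. Its trace is $\Tr J\sigma_m\le e^{m(x+f_i+\delta)}$.
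\end{proof}

\subsection{A Bound from Second Moments}

Consider $m\ge2$ pairs of modes. For a unit vector $\phi\in\mathbb C^m$, let $|\phi;k\rangle$ be the state with $k$ photons in the mode $\phi$. On the sector with $k$ photons in $B^m$ and $l$ photons in $E^m$, define
\[
\Gamma_{k,l}\equiv\binom{l+m-1}{l}\int\proj{\phi;k}\otimes\proj{\bar\phi;l}\,d\phi,
\]
where $d\phi$ is the uniform probability measure. This is the Choi operator of the standard measure-and-prepare channel between symmetric subspaces \cite{Harrow}. In particular, $\Tr_B\Gamma_{k,l}$ is the projector onto $l$ photons. Its spectrum follows from the classical theory of spherical harmonics.

\begin{lemma}\label{lem:spec}
Let $Z\equiv\sum_i\hat b_i\hat e_i$ and $t\equiv k+l+m-1$. The sector is an orthogonal sum of subspaces labeled by $j=0,\dots,\min\{k,l\}$. On the $j$th subspace,
\[
Z^\dag Z=j(t-j),\qquad\Gamma_{k,l}=\binom tj\Big/\binom tk.
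\]
\end{lemma}

\begin{proof}
Represent vectors by polynomials, with $\hat b_i^\dag=z_i$ and $\hat e_i^\dag=w_i$, so that $Z=\sum_i\partial_{z_i}\partial_{w_i}$. Each sector is the orthogonal sum of the kernel of $Z$ and the range of $Z^\dag$. By iteration, it is spanned by vectors $(Z^\dag)^jf$, where $Zf=0$ and $f$ has bidegree $(k-j,l-j)$. Let $p=k+l-2j$.

The commutator $[Z,Z^\dag]$ is $m$ plus the total photon number. Hence $Z(Z^\dag)^if=i(p+m+i-1)(Z^\dag)^{i-1}f$ for all $i\ge1$. This gives the stated eigenvalues of $Z^\dag Z$, which are distinct because $j<t/2$. It also gives
\begin{equation}
\|(Z^\dag)^jf\|^2=\frac{j!\,(t-j)!}{(p+m-1)!}\|f\|^2.\label{eq:norm}
\end{equation}

The overlap of $|\phi;k\rangle|\bar\phi;l\rangle$ with $(Z^\dag)^jf$ is $\sqrt{k!\,l!}\,f(\bar\phi,\phi)$. Because $Zf=0$, the function $f(\bar z,z)$ is a harmonic polynomial of degree $p$ on $\mathbb R^{2m}$. Spherical harmonics of different degrees are orthogonal, so $\Gamma_{k,l}$ does not mix different values of $j$.

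Wick ordering, $f\mapsto(e^{-Z}f)(\bar z,z)$, is an isometry from Fock space to $L^2$ of the standard complex Gaussian measure, and here $e^{-Z}f=f$. The Gaussian mean of $|z|^{2p}$ is $(p+m-1)!/(m-1)!$, so
\[
\int|f(\bar\phi,\phi)|^2d\phi=\frac{(m-1)!}{(p+m-1)!}\|f\|^2.
\]
Together with (\ref{eq:norm}), this shows that every unit vector in the $j$th subspace gives $\Gamma_{k,l}$ the expectation $k!\,(l+m-1)!/[j!\,(t-j)!]$. This is the stated ratio.
\end{proof}

\begin{proposition}\label{prop:F}
For every input state $\rho$ with finite mean photon number, the number
\[
F(T,c,\Delta)\equiv T\Big[h\Big(\frac12+\frac{\Delta-1}{2T}\Big)-W\Big(\frac{2c}T\Big)\Big]
\]
is admissible. The function $F$ is concave on the set (\ref{eq:phys}).
\end{proposition}

\begin{proof}
Concavity holds because both terms are perspectives of concave functions, composed with affine maps. For admissibility, take the guessing test
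\[
\Gamma_m=\frac1{m^2+1}\bigoplus_{k\le m^2,\ l\ge0}\Gamma_{k,l},
\]
and measure $k$, $l$, and $j$ on $\rho^{\otimes m}$. The law of large numbers gives $k/m\to n_B$ and $t/m\to T$ in probability.

We claim that $Z^\dag Z/m^2\to c^2$ in probability as well. Let $\psi$ purify $\rho$, let $\hat n=\hat b^\dag\hat b+\hat e^\dag\hat e$, and let $\psi_m$ be the normalized projection of $\psi$ onto $\hat n\le m$. A finite mean implies that $m\Pr\{\hat n>m\}\to0$, so we may replace $\psi^{\otimes m}$ by $\Psi=\psi_m^{\otimes m}$. The numbers $c_m=\langle\psi_m|\hat b\hat e|\psi_m\rangle$ satisfy $|c_m|\to c$.

Put $Y=Z/m$. Since $\Psi$ is a product vector, both $\|(Y-c_m)\Psi\|^2$ and $\|(Y^\dag-\bar c_m)\Psi\|^2$ are at most $\langle\psi_m|(\hat n+1)^2|\psi_m\rangle/m$. This tends to zero by dominated convergence. We have
\[
Y^\dag Y-|c_m|^2=Y^\dag(Y-c_m)+c_m(Y^\dag-\bar c_m),
\]
and $(I+Y^\dag Y)^{-1/2}Y^\dag$ is a contraction. Therefore $\|(I+Y^\dag Y)^{-1/2}(Y^\dag Y-|c_m|^2)\Psi\|\to0$, which proves the claim.

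By Lemma~\ref{lem:spec}, $j$ is the smaller root of $j(t-j)=Z^\dag Z$. Hence $h(j/t)\to W(2c/T)$ in probability. Since $\ln\binom ti=t\,h(i/t)+O(\ln t)$, the observable $-m^{-1}\ln\Gamma_m$ converges in probability to $T[h(n_B/T)-W(2c/T)]=F$.
\end{proof}

\subsection{The Capacities}

\begin{theorem}\label{thm:main}
Let $\kappa>1$. If $0<N\le N_*(\kappa)$, then
\[
\mathcal Q=\mathcal P=\mathcal Q_2=\mathcal K_2=L(N).
\]
If $N>N_*(\kappa)$, then $L(N)<\mathcal P\le\mathcal K_2\le(N+1)\mu(s_*)$.
\end{theorem}

\begin{proof}
Consider an $n$-use protocol that produces a private state of dimension $d$ with fidelity $1-\epsilon$. Lemma~\ref{lem:E}(a) and Propositions~\ref{prop:adaptive} and~\ref{prop:F} give $(1-\epsilon)\ln d\le nF+\ln2$, where $F$ is evaluated at the average of $(T,c,\Delta)$ over the $n$ uses. This average satisfies (\ref{eq:phys}) and (\ref{eq:budget}).

For fixed $S$ and $s$, the best value of $\Delta$ allowed by (\ref{eq:phys}) is $\min\{1,S-1\}$. By (\ref{eq:GW}), the maximum of $F$ over $\Delta$ is
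\[
F^*(S,s)=\begin{cases}G(S,s),&S\le2,\\ S\,G(2,s)/2,&S\ge2.\end{cases}
\]
Thus $\mathcal K_2$ is at most the maximum of $F^*$ subject to (\ref{eq:budget}). In both cases,
\begin{equation}
F^*(S,s)\le S\,G(2,s)/2\le(N+1)\mu(s),\label{eq:mu}
\end{equation}
which gives $\mathcal K_2\le(N+1)\mu(s_*)$ for every $N$.

Suppose that $N\le N_*$. A feasible point with $S\le2$ has $F^*=G\le L(N)$. At a feasible point with $S\ge2$,
\[
2\cosh2(r-s)\le N+1\le2\cosh2(r-s_*).
\]
Hence some $s'$ between $s$ and $s_*$ satisfies $2\cosh2(r-s')=N+1$. By (\ref{eq:mu}) and Lemma~\ref{lem:threshold},
\[
F^*(S,s)\le(N+1)\mu(s')=G(2,s')\le L(N).
\]
Together with Theorem~\ref{thm:ach}, this proves the first statement.

Now suppose that $N>N_*$, and let $(S,s)$ attain $L(N)$. Then $S>1$, since $G(1,s)=0$. The budget is saturated, because
\[
S\,\partial_SG=(n_B+1)g'(n_B)-n_Eg'(n_E)>0.
\]
Here we used $xg'(x)<1<(x+1)g'(x)$. Also $s>0$: along the boundary of (\ref{eq:budget}), $S$ increases linearly at $s=0$, while $G=g(S-1)+O(s^2\ln(1/s))$.

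We next show that $S>2$. In the coordinates $(T,c)$, the boundary of (\ref{eq:budget}) is a line, and $F^*$ is concave because it is a partial maximum of $F$ over a convex set. The point of this line with $s=s_*$ has $S>2$, and by (\ref{eq:mu}) it is the unique maximizer of $F^*$ on the line. If our point had $S\le2$, then $F^*$ would have a strictly positive derivative there in the direction of that maximizer. So would $G$, because $F^*-G$ vanishes for $S\le2$ and is $O((S-2)^2)$ by (\ref{eq:GW}). This contradicts optimality.

Finally, let Alice put $\hat a_s'$ in a thermal state with a small mean photon number $\nu$. Let her encode in coherent states of $\hat a_s$, with a Gaussian prior of variance $S-1-\nu$. The cost does not depend on $\nu$. The private rate $I(X;B)-I(X;E)$ equals
\[
g(n_B-\nu)-g(n_E+\nu)-g\big((\nu+1)\sinh^2s\big)+g\big(\nu\cosh^2s+\sinh^2s\big),
\]
where $n_B=S\cosh^2s-1$ and $n_E=S\sinh^2s$. At $\nu=0$ this is $L(N)$, and its derivative is
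\[
g'(\sinh^2s)-g'(n_B)-g'(n_E)=\ln\frac{n_B}{n_E+1}.
\]
The derivative is positive because $n_B-n_E=S-1>1$. Hence $\mathcal P>L(N)$.
\end{proof}

A wave packet generally occupies several Rindler frequencies \cite{Bruschi}. The converse also covers encodings that are entangled across them.

\begin{corollary}
Let one channel use consist of finitely many frequencies, with gains $\kappa_i$ and a shared budget $N\le\min_iN_*(\kappa_i)$. Then all four capacities equal the maximum of $\sum_iL_{\kappa_i}(N_i)$ over allocations with $\sum_iN_i=N$.
\end{corollary}

\begin{proof}
Separate codes achieve this rate. For the converse, regard the frequencies as successive uses in Proposition~\ref{prop:adaptive}, which does not involve the gain. Average the moments separately for each frequency, and bound each term as in Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Limit of Large Photon Number}

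The single-mode rate (\ref{eq:sma}) saturates at $\ln[\kappa/(\kappa-1)]$ as $N\to\infty$. With both modes there is no such ceiling.

\begin{proposition}
If $N\ge2\kappa$, then
\[
g\Big(\frac{N+1}{2\kappa-1}-1\Big)\le\mathcal Q\le\mathcal K_2\le1+\ln\frac{(N+1)^2}{(2\kappa-1)N+\kappa}.
\]
For fixed $\kappa$, all four capacities therefore equal $1+\ln[N/(2\kappa-1)]+O(1/N)$.
\end{proposition}

\begin{proof}
The lower bound is Theorem~\ref{thm:ach} with $s=v=0$. For the upper bound, let $\tau=(N+1)^{-2}[N/(N+1)]^{\hat N}$ be the thermal state with $N$ photons in each Unruh mode. Its covariance matrix in the Rindler modes has eigenvalues $(N+\frac12)e^{\pm2r}\ge\frac12$, so $\tau$ is a mixture of products of coherent states of $B$ and $E$.

The marginal $\tau_E$ is thermal, with largest eigenvalue $1/[(2\kappa-1)N+\kappa]$. Hence $\Gamma=[(2\kappa-1)N+\kappa]\tau$ is a guessing test. The tests $\Gamma^{\otimes m}$ and the law of large numbers show that
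\[
\langle-\ln\Gamma\rangle=\langle\hat N\rangle\ln\Big(1+\frac1N\Big)+\ln\frac{(N+1)^2}{(2\kappa-1)N+\kappa}
\]
is admissible. Proposition~\ref{prop:adaptive} and Lemma~\ref{lem:E}(a) complete the proof.
\end{proof}

\section{Converse for the Trade-off Regions}\label{sec:trade}

A code that carries classical data leaves Bob with less entropy, given the message, than his energy would allow. We show that this deficit improves Eve's guess. We first need an estimate for the Husimi function $\mathsf H_X(\alpha)\equiv\langle\alpha|X|\alpha\rangle$. Its norms are taken with respect to $d^2\alpha/\pi$ for each mode. For $0<b<a<1$, let
\[
\Lambda(a,b)\equiv\sup_{0\le z<1}\ln\frac{b^b(1-z^{1/a})^a}{(1-z)^b}.
\]

\begin{lemma}\label{lem:husimi}
Every positive operator $X$ on $n$ modes satisfies $\|\mathsf H_X\|_{1/b}\le e^{n\Lambda(a,b)}\|X\|_{1/a}$. If $a,b\to\theta\in(0,1)$ and $\epsilon=a-b$, then
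\[
\Lambda(a,b)\le\epsilon\Big[\ln\frac{2\epsilon}{\theta(1-\theta)}-2+o(1)\Big].
\]
\end{lemma}

\begin{proof}
For one mode and trace-class $X$, the inequality is the one-mode case of Theorem~6 of De Palma \cite{DP}, which is unconditional. Monotone convergence extends it to positive $X$ with $\|X\|_{1/a}<\infty$.

For $n$ modes, let $X_\alpha=\langle\alpha|X|\alpha\rangle$ be the partial expectation in a coherent state of the first mode, and let $Y=(\Tr_{2\cdots n}X^{1/a})^a$. The quantity $\Tr\rho^a\sigma^{1-a}$ does not decrease under a partial trace \cite{Uhl}. Therefore
\[
\|X_\alpha\|_{1/a}=\sup_\sigma\Tr\big[X(\proj\alpha\otimes\sigma)^{1-a}\big]\le\langle\alpha|Y|\alpha\rangle,
\]
where $\sigma$ ranges over states of the other modes. Applying the induction hypothesis to each $X_\alpha$ gives $\|\mathsf H_X\|_{1/b}\le e^{(n-1)\Lambda}\|\mathsf H_Y\|_{1/b}$. The one-mode inequality and $\|Y\|_{1/a}=\|X\|_{1/a}$ complete the induction.

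For the estimate, put $u=1-z$, and let $\Phi(u)$ be the mean of $(1-x)^{1/a-1}$ over $x\in[0,u]$. The expression defining $\Lambda$ equals
\[
\epsilon\ln u+a\ln\Phi(u)-(a\ln a-b\ln b).
\]
The last bracket is $\epsilon[\ln\theta+1+o(1)]$. The function $\Phi$ is decreasing, and $a\ln\Phi(u)=-(1-a)u/2+O(u^2)$ uniformly for $a$ near $\theta$. For $u\le\sqrt\epsilon$, the first two terms are therefore at most
\[
\max_{u>0}\big[\epsilon\ln u-(1-\theta-o(1))u/2\big]=\epsilon\Big[\ln\frac{2\epsilon}{1-\theta}-1+o(1)\Big].
\]
For $u>\sqrt\epsilon$, they are at most $a\ln\Phi(\sqrt\epsilon)\sim-(1-\theta)\sqrt\epsilon/2$, which is eventually smaller.
\end{proof}

For $0<\zeta<\theta<1$, put $\theta'=\theta-\zeta/2$ and $\Lambda_2\equiv\Lambda(\theta,\theta')+\Lambda(1-\theta+\zeta,1-\theta')$. For fixed $\theta$ and $\zeta\to0$, the lemma gives
\begin{equation}
\Lambda_2\le\zeta\Big[\ln\frac\zeta{\theta(1-\theta)}-2+o(1)\Big].\label{eq:L2}
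\end{equation}

\begin{proposition}\label{prop:deficit}
Let $\psi$ be a pure state of $A'B^nE^n$ with finite mean photon number in $B^nE^n$, and let $\omega=\Tr_{E^n}\psi$. Put $\hat D\equiv\sum_i(\hat b_i-\hat e_i^\dag)^\dag(\hat b_i-\hat e_i^\dag)$. Then for $0<\zeta<\theta<1$,
\[
\theta\,\cE(\omega)\le\langle\hat D\rangle+\zeta H(B^n)+n\Lambda_2.
\]
\end{proposition}

\begin{proof}
Write $H_B=H(B^n)$ and $H_E=H(E^n)$. On $m$ copies, take the guessing test
\[
\Gamma=\int_{\mathbb C^{nm}}\proj\alpha\otimes\proj{\bar\alpha}\,\frac{d^{2nm}\alpha}{\pi^{nm}}.
\]
Identify $|u\rangle\otimes|\bar v\rangle$ with the Hilbert--Schmidt operator $|u\rangle\langle v|$. Then $\Gamma$ acts as heterodyne detection followed by coherent-state preparation, which multiplies the characteristic function at $\xi$ by $e^{-|\xi|^2}$. The operator $\hat b_i-\hat e_i^\dag$ acts as the commutator with $\hat b_i$, which multiplies it by $-\xi_i$. Thus $\Gamma=(e^{-\hat D})^{\otimes m}$. Fix $\delta>0$. The projector $\Pi=\{\Gamma\ge e^{-m(\langle\hat D\rangle+\delta)}\}$ then has probability tending to one in $\psi^{\otimes m}$.

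Let $\Pi_B$ and $\Pi_E^0$ be the $\delta$-typical projectors of the two marginals, and put $\Theta=\Tr_B(\Pi_B\Gamma)$. H\"older's inequality with exponents $1/(1-\theta')$ and $1/\theta'$, followed by Lemma~\ref{lem:husimi}, gives
\[
\Tr\Pi_E^0\Theta=\int\mathsf H_{\Pi_B}(\alpha)\,\mathsf H_{\Pi_E^0}(\bar\alpha)\,\frac{d^{2nm}\alpha}{\pi^{nm}}\le e^{m[n\Lambda_2+(1-\theta+\zeta)H_B+\theta H_E+2\delta]}.
\]
Set
\[
\gamma=e^{m[n\Lambda_2+(1-\theta+\zeta)H_B-(1-\theta)H_E+4\delta]},\qquad\Pi_E=\{\Theta\le\gamma\}.
\]
The typical part of Eve's state is at most $e^{-m(H_E-\delta)}\Pi_E^0$, and $I-\Pi_E\le\Theta/\gamma$. Hence $I-\Pi_E$ has probability at most $e^{-m\delta}+o(1)$.

It follows that the vector $(\Pi_B\otimes\Pi_E)\Pi|\psi\rangle^{\otimes m}$ approaches $|\psi\rangle^{\otimes m}$. Let $\omega_m$ be its marginal after Eve's systems are traced out, and let $J=\Gamma^{-1}\Pi$. By Lemma~\ref{lem:dom}, $\omega_m\le\gamma\mathcal M(J\psi^{\otimes m}J)$. The right-hand side is separable and has trace at most $\gamma e^{m(\langle\hat D\rangle+\delta)}$. Letting $\delta\to0$, we obtain
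\[
\cE(\omega)\le\langle\hat D\rangle+n\Lambda_2+\zeta H_B+(1-\theta)(H_B-H_E).
\]
In particular, $\cE(\omega)$ is finite. Lemma~\ref{lem:E}(b) bounds the last term by $(1-\theta)\cE(\omega)$.
\end{proof}

\begin{theorem}\label{thm:trade}
Let $(C,Q)$ lie in either trade-off region. For every $\kappa>1$ and all $0<\zeta<\theta<1$,
\begin{equation}
\theta Q+\zeta C\le\frac{(N+1)(1+e^{-2r})}{\sinh2r}+\zeta\ln\frac{\zeta e^{2r}\sinh2r}2+\Lambda_2.\label{eq:outer}
\end{equation}
For fixed $N$ and $\kappa\to\infty$, the set of pairs $(C,\kappa Q)$ from either region converges to (\ref{eq:region}) in Hausdorff distance.
\end{theorem}

\begin{proof}
Consider an $n$-use code whose classical or public message $X$ is uniform. For each value $x$, let Alice keep a system $A'$ that purifies the channel input. It consists of the environment of her encoder together with the reference for the quantum message, or a coherent copy of the uniform private message. Let $\omega^x$ be the resulting state of $A'B^n$.

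Performed coherently, Bob's decoder turns $\omega^x$ into an approximate private state of dimension $e^{nQ}$, with an infidelity whose average over $x$ vanishes. Lemma~\ref{lem:E}(a) gives the first inequality below. Fano's inequality, the Holevo bound, and the maximality of the thermal entropy give the second:
\[
nQ\le\mathbb E_x\,\cE(\omega^x)+o(n),\qquad nC\le ng(n_B)-H(B^n|X)+o(n).
\]
Here and below, moments are averaged over $x$ and over the channel uses. Averaging Proposition~\ref{prop:deficit} over $x$ yields
\begin{equation}
\theta Q+\zeta C\le D+\zeta g(n_B)+\Lambda_2+o(1),\qquad D\equiv T-2\operatorname{Re}\langle\hat b\hat e\rangle.\label{eq:pre}
\end{equation}

By (\ref{eq:sum}), the budget reads $e^{-2r}T+D\sinh2r\le N+1$. By (\ref{eq:diff}) we have $\Delta\le N$, so $T\ge2(n_B+1)-(N+1)$. Hence
\[
D\le\frac{(N+1)(1+e^{-2r})-2e^{-2r}(n_B+1)}{\sinh2r}.
\]
Insert this bound and $g(n_B)\le\ln(n_B+1)+1$ into (\ref{eq:pre}). Maximizing over $n_B+1>0$ and letting $n\to\infty$ gives (\ref{eq:outer}).

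Now fix $\theta$ and $\beta>0$, set $\zeta=\beta/\kappa$, and multiply (\ref{eq:outer}) by $\kappa$. Using $e^{2r}\sim4\kappa$, $\sinh2r\sim2\kappa$, and (\ref{eq:L2}), we find that $q=\kappa Q$ satisfies
\[
\theta q+\beta C\le\frac M2-2\beta+\beta\ln\frac{4\beta^2}{\theta(1-\theta)}+o(1).
\]
In particular, the rescaled regions are uniformly bounded. For $q_0\in[0,q_{\max}]$, choose
\[
\theta=\frac M{2(M-q_0)},\qquad\beta=\frac{\theta(M-2q_0)}2.
\]
These values are allowed because $q_{\max}<M/2$. They satisfy $M/2-2\beta=\theta q_0$ and $4\beta^2/[\theta(1-\theta)]=M(M-2q_0)$. Every limit point $(C,q)$ therefore obeys
\[
\theta(q-q_0)+\beta\big(C-\ln[M(M-2q_0)]\big)\le0.
\]
The choice $q_0=q_{\max}$ shows that $q\le q_{\max}$, and the choice $q_0=q$ then gives (\ref{eq:region}). Conversely, Proposition~\ref{prop:thumb} approaches every point on the upper boundary of (\ref{eq:region}), and either rate can always be lowered.
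\end{proof}

The endpoints of (\ref{eq:region}) are $C=2\ln(N+1)$ and $q=N(N+2)/[2(N+1)]$. Those of the WHG region are $\ln(N+1)$ and $N/(N+1)$, which gives the factors of two and $1+N/2$. The endpoint $q=0$ is a limit of classical capacities; see Ref.~\cite{GA} for that problem for multimode Gaussian channels.

\section{Conclusion}

We have determined how far the WHG quantum and private rates for the Unruh channel can be improved by using both Unruh modes, whenever the budget is at most $N_*(\kappa)$. A two-mode squeezer followed by an amplifier code is then optimal, even among non-Gaussian protocols with two-way public communication. For every fixed budget, the same idea attains the classical-quantum and public-private trade-off regions in the limit of high acceleration.

Several questions remain open. We have not found the exact capacities for $N>N_*$. If the quantum capacity still equals $L(N)$ there, then Theorem~\ref{thm:main} separates it from the private capacity, but our converse cannot decide this because it bounds secret key as well. At finite acceleration we have only the inner and outer bounds of Theorems~\ref{thm:ach} and~\ref{thm:trade} on the trade-off curve, and we have not treated assistance by entanglement or secret key. Finally, it would be useful to know how much of the improvement is available to a sender confined to a bounded region of spacetime.

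\end{document}
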